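# The Labeling Cost of Fixed Effects with AI-Generated Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract**

Errors in a regressor produced by a large language model can be corrected with a small number of human labels. Existing guarantees cover a fixed number of parameters or a complete two-way panel, whereas applied regressions often absorb thousands of fixed effects on unbalanced data. We determine, up to lower-order factors, the minimax length of a confidence interval for such regressions, over all estimators and all adaptive labeling designs. With $d$ effects, the number of labels needed for a fixed precision is constant under one-way effects, $(\log d)^{1+o(1)}$ under two-way effects, and $d^{1/2+o(1)}$ under three-way effects. Three-way effects are therefore essentially as costly as $d$ arbitrary controls. The two-way rate is attained on every layout by a design drawn before any label is seen. Designs that label units or firms independently need order $\sqrt d$ labels, however their propensities are optimized. None of these costs arises when the generated variable is the outcome.

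**Keywords:** Generated Features, Fixed Effects, Labeling Design, Minimax Rates, Electrical Flows

## 1 Introduction

A researcher who scores documents with a large language model (LLM) would like to report the regression she would have obtained by reading every document herself. She can afford to read $n$ of them. Duan and Pelger (2026) show how to combine these human labels with the generated features. Their AI-Powered Inference (AI-PI) estimator corrects the moment conditions unit by unit, and its labeling propensities minimize the asymptotic variance. For a fixed number of parameters, the interval has length of order $n^{-1/2}$.

Their analysis raises two questions. They stress that their generated variable is a covariate, while earlier work concerns outcomes. Is a generated covariate intrinsically harder? They also treat the calibration set as a choice. How few labels suffice when every possible design is allowed?

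We answer both questions for regressions with fixed effects, the specification used in their application. The coefficient is linear in the errors of a generated outcome. For a generated covariate it also depends on the share of the errors that the fixed effects absorb. This share can only be learned by comparing the labels of different units, and the cost of learning it depends sharply on the number of factors.

| Controls of rank $d$ | Labels needed for a fixed small precision, in the worst case |
|---|---|
| One-way effects | constant |
| Two-way effects | $(\log d)^{1+o(1)}$ |
| Three-way effects, more factors, or arbitrary controls | $d^{1/2+o(1)}$ |
| Two-way effects, labels independent across firms | order $\sqrt d$ |

The paper makes three contributions. First, we construct a design for arbitrary two-way layouts, including unbalanced panels and worker–firm networks, whose mean squared error is $(\log d)^{1+o(1)}/n$. It needs no balance or connectivity condition. The generator's errors may depend on the outcomes and on each other in any way.

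Second, we show that no adaptive procedure improves on this design by more than a power of $\log\log d$. Independent labeling is exponentially more expensive. With many fixed effects, the main design decision is thus which units to label together.

Third, we show that the logarithmic cost ends at two factors. A third factor can hide the generator's errors almost as well as a dense matrix of controls.

Section 2 gives an example, Section 3 the framework, and Section 4 the main theorem. Section 5 constructs the designs, Section 6 discusses implementation, and Section 7 concludes. Proofs are in the Appendix.

### 1.1 Related Literature

Label-based corrections of machine predictions are developed by Angelopoulos, Bates, Fannjiang, Jordan, and Zrnic (2023), Egami, Hinck, Stewart, and Wei (2023), Zrnic and Candès (2024), and Duan and Pelger (2026). The closest paper is Gao, Mao, and Yan (2026). They observe that the within transformation creates products across units, and they recover these products in a complete two-way panel by labeling random rectangles. They also account for serial and cross-sectional dependence in the panel itself, which we do not study. Their rectangle identity uses completeness, and a general two-way layout may contain no rectangle. We cover all layouts and any number of factors, and we prove lower bounds.

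The interaction of fixed effects with measurement error goes back to Griliches and Hausman (1986). The bias in Section 2.2 is of the kind that Kline, Saggio, and Sølvsten (2020) remove from variance components.

Our two-way design builds on the localization of electrical flows, due to Schild, Rao, and Srivastava (2018) and sharpened by Gurel-Gurevich, Nachmias, and Sachdeva (2026). Lemma 1 adapts the heat-kernel and entropy argument of the latter paper, and we claim no novelty for it. Sampling pairs from localized flows gives a variance bound of order $(\log d)^2/n$. We remove one logarithm using thresholded squares (Cai and Low, 2005) and randomized telescoping (Rhee and Glynn, 2015). The matching lower bound uses diamond graphs, whose cycle space has a known Haar basis (Dilworth, Kutzarova, and Ostrovskii, 2020). Its new ingredient is a bound on the information that adaptive sampling extracts from a branching random walk.

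For unrestricted quadratic forms, the square-root threshold is known from the Forrelation problem (Aaronson and Ambainis, 2018; Bansal and Sinha, 2021; Amidi, 2026). We use their Gaussian construction and show that three-way fixed effects can contain it at a constant fraction of the total variation. Encoding general linear systems in structured ones follows an idea of Kyng and Zhang (2017).

## 2 Illustrative Example

### 2.1 Simple Setup

There are $N$ units with outcomes $Y$, true features $T$, and generated features $\tilde T$, all in $\mathbb R^N$. Let $P$ be the orthogonal projection onto the columns of a control matrix $X$, and let $M=I-P$. Write $\langle a,b\rangle=a^\top b/N$ and $\|a\|_N^2=\langle a,a\rangle$. The target is the fully labeled least-squares coefficient

$$\beta=\frac{\langle T,MY\rangle}{\langle T,MT\rangle}.$$

With the generator's error $e=T-\tilde T$,

$$
\begin{aligned}
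\langle T,MY\rangle&=\langle \tilde T,MY\rangle+\langle e,MY\rangle,\\
\langle T,MT\rangle&=\langle \tilde T,M\tilde T\rangle+2\langle e,M\tilde T\rangle+\|e\|_N^2-\langle e,Pe\rangle.
\end{aligned}\tag{1}
$$

Every term except the last is observed or is an average of quantities revealed by single labels. If the outcome were generated instead, only such terms would appear, and the rate would be $n^{-1/2}$ for every $X$.

### 2.2 The Limits of Unit-Level Correction

Draw independent labeling indicators $D_i$ with probability $\pi=n/N$. Put $\hat T_i=\tilde T_i+D_ie_i/\pi$ and $\hat S=N^{-1}\sum_i\{\tilde T_i^2+D_i(T_i^2-\tilde T_i^2)/\pi\}$. With one generator of weight one, the AI-PI estimator is $\langle\hat T,MY\rangle/(\hat S-\langle\hat T,P\hat T\rangle)$. Its denominator has mean

$$\langle T,MT\rangle-\Big(\frac1n-\frac1N\Big)\sum_iP_{ii}e_i^2.$$

If $|e_i|=\eta$ and $X$ has rank $d$, the bias is about $\eta^2d/n$. Duan and Pelger have about 180 effects and 5,320 labeled units, so $d/n$ is small in their application. Firm effects would make $d$ comparable to $n$.

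Removing this bias does not solve the problem. Take many disjoint blocks of two firms and two dates, with errors $(r,-r)$ for the first firm and $(s,-s)$ for the second. The date effects absorb the error if $r=s$ and none of it if $r=-s$. A block is informative only when both firms are labeled. Independent labeling produces about $n^2/d$ such blocks.

Labeling whole blocks solves this example. A general layout has no blocks, and the rest of the paper asks what can replace them.

## 3 Main Model and Framework

### 3.1 Problem Setup

We condition on the data, so that all randomness comes from the labeling. The vector $\tilde T$ may be any combination of model–prompt pairs formed before labeling. A **$k$-way layout** assigns each unit one level of each of $k$ factors, and $X$ consists of the level indicators.

**Assumption 1 (Scale).** For a given $\eta\in(0,1]$,
$$\max_i|e_i|\le\eta,\qquad \|MY\|_N\le1,\qquad\|M\tilde T\|_N\le1,\qquad \|MT\|_N^2\ge\tfrac12.$$

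The first condition measures the accuracy of the generator. The others fix units and require variation in $T$ after the controls are removed. The assumption allows hallucination, look-ahead bias, and dependence across units.

### 3.2 Labeling Designs

A **procedure** observes $(X,Y,\tilde T)$ and $\eta$, requests labels $T_i$ one at a time, and reports $\hat\beta$. Each request may depend on all earlier labels and on randomization. On every data set satisfying Assumption 1, the expected number of labels must be at most $n$. The procedure has **radius** $r$ if, on every such data set,

$$\mathbb P(|\hat\beta-\beta|\le r)\ge0.95 .$$

For each $X$, take the infimum of the attainable radii. Let $R_k=R_k(n,d,\eta)$ be its supremum over all $k$-way layouts of rank at most $d$, with any $N$. Let $R_{\rm all}$ be its supremum over all control matrices of rank at most $d$. A factor may have a single level, so $R_1\le R_2\le\dots\le R_{\rm all}$.

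A procedure is **independent** if it selects all units before seeing any label, and the selections in different levels of the first factor are independent. Their distributions may depend on $(X,Y,\tilde T)$ arbitrarily. This class includes Bernoulli labeling of units or of firms with any given propensity function. Define $R_2^{\rm ind}$ as $R_2$, using only independent procedures.

## 4 Inferential Theory

The symbols $\lesssim$ and $\asymp$ hide universal positive constants.

**Theorem 1 (Minimax rates).** *There is a universal $d_0$ such that the following hold for all $d\ge d_0$, $1\le n\le d^{3/4}$, and $\eta\in(0,1]$. Write $\ell=\log\log d$.*

*(a) One-way effects:* $\;R_1\asymp\eta/\sqrt n$.

*(b) Two-way effects:*
$$\frac{\eta}{\sqrt n}+\eta^2\min\Big\{1,\ \ell^{-3/2}\sqrt{\frac{\log d}{n}}\Big\}\ \lesssim\ R_2\ \lesssim\ \frac{\eta}{\sqrt n}+\eta^2\min\Big\{1,\ \ell\sqrt{\frac{\log d}{n}}\Big\}.$$

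*(c) Three or more factors: for every $k\ge3$,*
$$\frac{\eta}{\sqrt n}+\eta^2\min\Big\{1,\frac{\sqrt d}{n\log d}\Big\}\ \lesssim\ R_k\ \le\ R_{\rm all}\ \lesssim\ \frac{\eta}{\sqrt n}+\eta^2\min\Big\{1,\frac{\sqrt d}{n}\Big\}.$$

*(d) Two-way effects with independent labeling:*
$$R_2^{\rm ind}\asymp\frac{\eta}{\sqrt n}+\eta^2\min\Big\{1,\frac{\sqrt d}{n}\Big\}.$$

*The upper bounds hold for every $n\ge1$ and are attained by nonadaptive designs that depend only on $X$, $d$, and $n$.*

The term $\eta/\sqrt n$ is the usual cost of a calibration set, and the second term is the cost of the controls. Setting $\eta=1$ and asking for a small constant radius gives the table in the Introduction. For $\eta=1$, the lower bounds use only features in $\{-1,0,1\}$, the usual coding of sentiment.

The generator's accuracy enters the second term quadratically. Two-way effects therefore cost nothing in rate once $\eta\lesssim(\ell\sqrt{\log d})^{-1}$.

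**Remark 1 (Scope).** The lower bounds concern the worst layout of each type, and regular layouts can be easier. They also concern the coefficient defined by the least-squares moment condition, with no model for $Y$. A researcher who assumes a common slope throughout the data can estimate it from a convenient subset, and the bounds need not apply to that problem.

## 5 Optimal Labeling Designs

By (1), the task is to estimate $\langle e,Pe\rangle$.

### 5.1 Arbitrary Controls

**Proposition 1 (Independent labeling).** *Let $P$ be an orthogonal projection of rank at most $d$, and let $\max_i|e_i|\le\eta$. Under Bernoulli labeling with $\pi=n/N\le1$,*
$$\frac1N\sum_i\frac{D_i}{\pi}P_{ii}e_i^2+\frac1N\sum_{i\ne j}\frac{D_iD_j}{\pi^2}P_{ij}e_ie_j$$
*is unbiased for $\langle e,Pe\rangle$ and has variance $\lesssim\eta^4(1/n+d/n^2)$.*

### 5.2 Two-Way Effects

A two-way layout is a bipartite multigraph whose vertices are the levels and whose edges are the units. The next lemma writes the absorbed variation as an average of squared means.

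**Lemma 1 (Decomposition).** *For every two-way layout of rank at most $d$, there are a number $\kappa\le2\log(2d)$ and a random vector $\omega\in\mathbb R^N$ with $\sum_i|\omega_i|=1$ such that*
$$\langle x,Px\rangle=\kappa\,\mathbb E(\omega^\top x)^2\qquad\text{for all }x\in\mathbb R^N .$$

Take $x=e/\eta$. Given $\omega$, label a unit $i$ drawn with probability $|\omega_i|$ and record $\xi=\operatorname{sgn}(\omega_i)x_i$. Then $|\xi|\le1$, and its conditional mean is $a=\omega^\top x$. Two draws give the unbiased estimate $\kappa\xi_1\xi_2$, whose variance can be of order $\kappa^2$.

This is wasteful. Since $P$ is a projection, $\mathbb Ea^2\le1/\kappa$, so most of the means are small. Small means are best measured with large groups of labels, while rare large means are best found with many small groups. The following design does both.

**Algorithm 1 (One probe).** Fix an integer $m\ge1$.

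1. Draw $\omega$. Independently, draw $J=j$ with probability $2^{-j}$ for $j=1,\dots,m$. With the remaining probability, return $Z=0$.
2. Given $\omega$, obtain $2^J$ independent draws $\xi_1,\xi_2,\dots$ as above.
3. For $j<m$, let $F_j=(\bar\xi_j^{\,2}-16m2^{-j})_+$, where $\bar\xi_j$ is the mean of the first $2^j$ draws. Let $F_m$ be the mean of $\xi_s\xi_t$ over $s\ne t$ among the first $2^m$ draws.
4. Return $Z=\kappa\,2^J(F_J-F_{J-1})$.

**Proposition 2 (Multilevel design).** *A probe uses at most $m$ labels in expectation. For every $x\in[-1,1]^N$,*
$$\mathbb EZ=\langle x,Px\rangle,\qquad\mathbb EZ^2\lesssim m\kappa\|x\|_N^2+\kappa^22^{-m}.$$

With $2^m\asymp\log d$, the mean of $n/m$ probes has variance $\lesssim\ell^2(\log d)/n$.

**Remark 2 (Rare errors).** Suppose $|e_i|\le1$ and $\|e\|_N^2\le\varepsilon$, as for a classifier with a low error rate. Taking $x=e$ and $2^m\asymp(\log d)/\varepsilon$ gives variance $\lesssim m^2\varepsilon(\log d)/n$ for $n\ge m$.

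**Remark 3 (Additional controls).** If $d_1$ arbitrary controls are added to a two-way layout, $P$ increases by a projection of rank at most $d_1$. By Proposition 1, the upper bound in Theorem 1(b) increases by order $\eta^2\sqrt{d_1}/n$. Worker and firm effects with a few year effects thus retain the two-way rate.

## 6 Practical Guidance

The constants in Algorithm 1 are not optimized. A simpler design samples pairs and comes with a studentized confidence set.

Let $\kappa_P=N^{-1}\sum_{i,j}|P_{ij}|$. It is at most 3 in a complete two-way panel, where $P$ is a signed sum of three averaging matrices. By Lemma 1 and the Cauchy–Schwarz inequality, it is at most $2\log(2d)+\sqrt{d_1}$ in the setting of Remark 3.

In each of $q$ independent rounds, label a uniformly drawn unit $u$ and a pair $(i,j)$ drawn with probability proportional to $|P_{ij}|$. Record

$$
\begin{aligned}
U&=\langle\tilde T,MY\rangle+e_u(MY)_u,\\
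W&=\langle\tilde T,M\tilde T\rangle+2e_u(M\tilde T)_u+e_u^2-\kappa_P\operatorname{sgn}(P_{ij})e_ie_j .
\end{aligned}
$$

Let $\mathcal C$ be the set of $b$ for which the $t$-statistic of the $q$ values of $U-bW$ is at most the normal critical value $z_{\alpha/2}$ in absolute value.

**Proposition 3 (Coverage).** *Suppose Assumption 1 holds, the entries of $MY$ and $M\tilde T$ are bounded in absolute value by $H\ge1$, and $\sigma^2=\operatorname{Var}(U-\beta W)>0$. Then*
$$\big|\mathbb P(\beta\in\mathcal C)-(1-\alpha)\big|\lesssim\frac{\eta(H+\kappa_P)}{\sigma\sqrt q}.$$

The number $\kappa_P$ depends only on the controls, so it can be computed before any label is bought.

## 7 Conclusion

Generated covariates are harder than generated outcomes, and with fixed effects the difference is governed by the number of factors. One factor costs nothing in rate. Two factors cost a logarithm, provided that related units are labeled together. Three factors can cost a square root under every design. Two gaps remain: a power of $\log\log d$ in Theorem 1(b) and a factor $\log d$ in Theorem 1(c).

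## References

Aaronson, S., and A. Ambainis (2018): "Forrelation: A problem that optimally separates quantum from classical computing," *SIAM Journal on Computing*, 47(3).

Amidi, E. (2026): "Symmetric quantum speedups come in even powers, and one quantum query has a sharp classical cost," arXiv:2612.25043.

Angelopoulos, A. N., S. Bates, C. Fannjiang, M. I. Jordan, and T. Zrnic (2023): "Prediction-powered inference," *Science*, 382.

Bansal, N., and M. Sinha (2021): "$k$-Forrelation optimally separates quantum and classical query complexity," *STOC*.

Bentkus, V., and F. Götze (1996): "The Berry–Esseen bound for Student's statistic," *Annals of Probability*, 24(1).

Cai, T. T., and M. G. Low (2005): "Nonquadratic estimators of a quadratic functional," *Annals of Statistics*, 33(6).

Dilworth, S. J., D. Kutzarova, and M. I. Ostrovskii (2020): "Lipschitz-free spaces on finite metric spaces," *Canadian Journal of Mathematics*, 72(3).

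Duan, J., and M. Pelger (2026): "Inference with AI-generated covariates," Working paper, Stanford University.

Egami, N., M. Hinck, B. Stewart, and H. Wei (2023): "Using imperfect surrogates for downstream inference," *Advances in Neural Information Processing Systems*, 36.

Gao, J., Y. Mao, and Y. Yan (2026): "AI-generated regressors in two-way fixed effects panels: Validation-based estimation and inference," arXiv:2612.33933.

Griliches, Z., and J. A. Hausman (1986): "Errors in variables in panel data," *Journal of Econometrics*, 31(1).

Gurel-Gurevich, O., A. Nachmias, and S. Sachdeva (2026): "A tight bound on localization of electrical flows," Preprint.

Kline, P., R. Saggio, and M. Sølvsten (2020): "Leave-out estimation of variance components," *Econometrica*, 88(5).

Kyng, R., and P. Zhang (2017): "Hardness results for structured linear systems," *FOCS*.

Rhee, C.-H., and P. W. Glynn (2015): "Unbiased estimation with square root convergence for SDE models," *Operations Research*, 63(5).

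Schild, A., S. Rao, and N. Srivastava (2018): "Localization of electrical flows," *SODA*.

Zrnic, T., and E. J. Candès (2024): "Active statistical inference," arXiv:2403.03208.

## A Proofs

Notation introduced in a subsection is local to it. The norm $\|\cdot\|$ is the Euclidean or spectral norm, and $c$ denotes a small universal constant.

### A.1 Proof of Proposition 1

Unbiasedness is immediate, and the diagonal sum has variance at most $\eta^4/n$. Let $P^\circ$ be $P$ with its diagonal set to zero, so that $\|P^\circ\|\le1$. Put $\zeta_i=D_i/\pi-1$. The centered off-diagonal sum is

$$\frac2N\sum_i\zeta_ie_i(P^\circ e)_i+\frac1N\sum_{i\ne j}\zeta_i\zeta_jP_{ij}e_ie_j .$$

We have $\mathbb E\zeta_i^2\le N/n$ and $\sum_{i,j}P_{ij}^2\le d$. The two terms therefore have variances at most $4\eta^4/n$ and $2\eta^4d/n^2$. □

### A.2 Proof of Lemma 1

A component with $V$ vertices has rank $V-1\ge V/2$, so there are at most $2d$ vertices. Let $B$ be $X$ with the columns of the second factor negated. This is the signed incidence matrix, and it has the same column space as $X$. Let $\mathsf D$ be the diagonal matrix of degrees, and put $p_v=\mathsf D_{vv}/(2N)$. For a vertex $v$ and $t\ge0$, define

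$$h_{v,t}=\exp(-t\mathsf D^{-1}B^\top B)\,\mathbf 1_v/p_v,\qquad w_{v,t}=Bh_{v,t}/N .$$

The function $h_{v,t}$ is the density, relative to $p$, of the continuous-time random walk started at $v$. For $t>0$ it is positive on the component of $v$ and zero elsewhere. With $C=B\mathsf D^{-1/2}$, the singular value decomposition gives

$$\sum_vp_v\int_0^\infty w_{v,t}w_{v,t}^\top\,dt=\frac2N\int_0^\infty Ce^{-2tC^\top C}C^\top dt=\frac PN.\tag{2}$$

Fix $v$ and write $h=h_{v,t}$. The entropy $\mathcal H(t)=\sum_up_uh(u)\log h(u)$ is nonnegative and starts at $\log(1/p_v)$. Summing over the edges $\{u,u'\}$ of the component,

$$\mathcal H'(t)=-\frac1{2N}\sum(h(u)-h(u'))(\log h(u)-\log h(u')).$$

For $a,b>0$ we have $(a-b)^2\le(a-b)(\log a-\log b)(a+b)/2$. Also $N^{-1}\sum(h(u)+h(u'))/2=1$. The Cauchy–Schwarz inequality then gives $\|w_{v,t}\|_1^2\le-2\mathcal H'(t)$. Hence

$$\kappa:=\sum_vp_v\int_0^\infty\|w_{v,t}\|_1^2\,dt\le2\sum_vp_v\log(1/p_v)\le2\log(2d).$$

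Draw $(v,t)$ with density $p_v\|w_{v,t}\|_1^2/\kappa$ and set $\omega=w_{v,t}/\|w_{v,t}\|_1$. The claim follows from (2). □

### A.3 Proof of Proposition 2

The expected number of draws is $\sum_{j\le m}2^{-j}2^j=m$. Condition on $\omega$ and let $a=\omega^\top x$. Since $F_0=0$ and $\mathbb EF_m=a^2$, telescoping gives $\mathbb EZ=\kappa a^2$. With $\epsilon_j=\mathbb E(F_j-a^2)^2$,

$$\kappa^{-2}\mathbb EZ^2=\sum_{j=1}^m2^j\,\mathbb E(F_j-F_{j-1})^2\le6\sum_{j=0}^m2^j\epsilon_j .$$

Put $\tau_j^2=16m2^{-j}$ and split the sum into three parts.

*Levels $j<m$ with $2^ja^2\le4m$.* Here $|a|\le\tau_j/2$, so $F_j=0$ unless $|\bar\xi_j-a|>\tau_j/2$. Hoeffding's inequality gives $\epsilon_j\le a^4+2e^{-2m}$. Summing geometric series, these levels contribute at most $8ma^2+2^{1-m}$.

*Levels $j<m$ with $2^ja^2>4m$.* We have $|F_j-a^2|\le\tau_j^2+|\bar\xi_j^{\,2}-a^2|$ and $\mathbb E(\bar\xi_j^{\,2}-a^2)^2\lesssim a^22^{-j}+4^{-j}$. Thus $2^j\epsilon_j\lesssim m^22^{-j}+a^2$. These levels contribute $\lesssim ma^2$.

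*Level $m$.* The variance formula for a U-statistic gives $2^m\epsilon_m\lesssim a^2+2^{-m}$.

It follows that $\mathbb E[Z^2\mid\omega]\lesssim\kappa^2(ma^2+2^{-m})$. Average over $\omega$ and use $\kappa\mathbb Ea^2=\langle x,Px\rangle\le\|x\|_N^2$. □

### A.4 Proof of Proposition 3

By (1), the values of $U-\beta W$ are i.i.d. with mean zero. Assumption 1 gives $|\beta|\le\sqrt2$, so they are bounded by a constant times $\eta(H+\kappa_P)$. For $q$ i.i.d. centered variables with variance $\sigma^2$ and third absolute moment $\mu_3$, the distribution function of the $t$-statistic is uniformly within a universal multiple of $\mu_3/(\sigma^3\sqrt q)$ of the standard normal one (Bentkus and Götze, 1996). Here $\mu_3\lesssim\eta(H+\kappa_P)\sigma^2$. □

### A.5 Proof of Theorem 1: Upper Bounds

Label units independently with probability $\min\{1,n/(2N)\}$. Inverse-probability weighting estimates $\langle e,MY\rangle$, $\langle e,M\tilde T\rangle$, and $\|e\|_N^2$ with variances $\lesssim\eta^2/n$. Estimate $\langle e,Pe\rangle$ as follows.

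- For (a), average $e_ie_j$ over $\lfloor n/4\rfloor$ independent pairs, with $i$ uniform and $j$ uniform in the level of $i$.
- For (b), average $\eta^2Z$ over $\lfloor n/(2m)\rfloor$ independent probes, with $m=\lceil\log_2(2\log 2d)\rceil\asymp\ell$.
- For (c) and (d), apply Proposition 1 to the Bernoulli sample.

If there are no pairs or probes, use zero. Its error is at most $\eta^2$, which is within the stated bound for such $n$. Clip the estimate to $[0,\eta^2]$, an interval that contains the truth.

Let $\hat U$ and $\hat W$ be the resulting estimates of the two lines of (1), and set $\hat\beta=\hat U/\max\{\hat W,1/2\}$. Then

$$|\hat\beta-\beta|\le2|\hat U-\langle T,MY\rangle|+2\sqrt2\,|\hat W-\langle T,MT\rangle| .$$

Propositions 1 and 2 and Chebyshev's inequality give the stated radii. □

### A.6 Lower Bounds: A Reduction, and Parts (a) and (d)

Let $X_0$ be a $k$-way layout with $N_0$ units, rank at most $d-1$, and residual projection $M_0$. For $x\in[-1,1]^{N_0}$ put $Q(x)=x^\top M_0x/N_0\in[0,1]$.

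On these units set $Y=\tilde T=0$ and $T=\eta x$. Append $2N_0$ anchor units that share one new level of each factor. Set $Y=\tilde T=T=1$ on half of the anchor units and $-1$ on the others. The resulting layout has rank at most $d$, Assumption 1 holds, and

$$\beta=\frac2{2+\eta^2Q(x)} .$$

**Lemma A.1.** *Fix a procedure with radius $r$ for this layout. Suppose two distributions of $x$ satisfy the following for some $\gamma>0$. The means of $Q$ differ by at least $\gamma$, and both variances are at most $\gamma^2/160$. The laws of the procedure's transcript, cut off after $20n$ labels, are within $1/2$ in total variation. Then $r\ge\eta^2\gamma/18$.*

*Proof.* Under each distribution, $Q$ is within $\gamma/4$ of its mean with probability at least $0.9$. The two corresponding ranges of $\beta$ are at least $\eta^2\gamma/9$ apart. The cutoff binds with probability at most $0.05$. If $r<\eta^2\gamma/18$, choosing the range nearer to $\hat\beta$ is a test with error at most $0.2$ under each distribution. The total variation is then at least $0.6$, a contradiction. □

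In bounding total variation, we condition on the procedure's own randomization and discard requests whose answers are already known.

*Part (a).* Let $X_0$ have a single level, with $N_0$ even and large. Change the outcome to zero on the anchor and to balanced signs on $X_0$. Let $x_i=Y_ib_i$, where the $b_i$ are i.i.d. signs with mean $\delta$ or with mean $-\delta$, and $\delta=c/\sqrt n$. Then $\beta=\eta\bar b/(2+\eta^2Q)$. With probability at least $0.9$, it exceeds $\eta\delta/6$ in the first case and is below $-\eta\delta/6$ in the second. The Kullback–Leibler divergence of $20n$ labels is $\lesssim n\delta^2$. Pinsker's inequality and the test in Lemma A.1 give $R_1\gtrsim\eta/\sqrt n$.

The same bound follows in (b), (c), and (d). It remains to prove the second term in each of those parts.

*Part (d).* Let $X_0$ consist of $J=\lfloor(d-1)/3\rfloor$ disjoint $2\times2$ panels, with the first factor indexing rows. Fix an independent procedure. Let $\pi_{b1}$ and $\pi_{b2}$ be the probabilities that the two rows of block $b$ receive a label. These probabilities sum to at most $n$. At least $J/2$ blocks therefore have $\pi_{b1}+\pi_{b2}\le2n/J$, and hence $\pi_{b1}\pi_{b2}\le n^2/J^2$.

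On each such block, independently, let the rows of $x$ be $(r,-r)$ and $(s,-s)$. Here $r$ and $s$ are uniform signs with $\mathbb E[rs]=0$ under one distribution and $\mathbb E[rs]=\delta$ under the other. Set $x=0$ on the other blocks.

A block contributes $(r-s)^2$ to $x^\top M_0x$. The means of $Q$ thus differ by at least $\delta/4$, and $\operatorname{Var}Q\le1/J$. A block adds at most $\delta^2$ to the divergence if both of its rows are labeled, and nothing otherwise. The total divergence is at most $\delta^2n^2/J$.

Take $\delta=c\min\{1,\sqrt d/n\}$. Since $n\le d^{3/4}$, the variance condition of Lemma A.1 holds for large $d$, and (d) follows. □

### A.7 Lower Bound in Part (b)

Let $L$ be the largest even integer with $2^L\le d^{1/8}$. The layout consists of $J=\lfloor(d-1)/2^L\rfloor$ disjoint copies of one network with $2^L$ edges.

**Step 1 (the network).** Take a complete binary tree of depth $L$, and write $b0$ and $b1$ for the children of a node $b$. Each leaf represents a directed edge. A node of odd depth represents the series composition of its children's networks. A node of even depth less than $L$ represents their parallel composition.

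By induction, each network has a height function that rises by one along every edge. The constant edge function is also a flow that is conserved at every nonterminal vertex. The parity of the height defines the two factors. After the edges whose tails have odd height are multiplied by $-1$, the column space of the layout is the space of gradients of vertex functions. These signs are known, and we suppress them.

Let $\mathbf 1_b$ indicate the leaves below $b$, and let $\chi_b=\mathbf 1_{b0}-\mathbf 1_{b1}$. The constant and the $\chi_b$ form an orthogonal basis. The constant is the gradient of the height. At a series node, $\chi_b$ is the gradient of a function that rises along $b0$, falls along $b1$, and vanishes elsewhere. At a parallel node, $\chi_b$ is a circulation and is orthogonal to all gradients. The residual space is therefore spanned by the $\chi_b$ at even depths.

Let $A_k(x)$ be the average, over nodes of depth $k$, of the squared mean of $x$ below the node. For one copy,

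$$Q(x)=\sum_{k<L,\ k\text{ even}}\big(A_{k+1}(x)-A_k(x)\big).$$

**Step 2 (the errors).** Each copy has a type $\tau=\pm1$. Give each nonroot node $b$ an independent variable $g_b\sim\mathcal N(0,\sigma_b^2)$, with $\sigma_b^2=(2+\tau)/L$ at odd depths and $(2-\tau)/L$ at even depths. Let $G_b$ be the sum of these variables along the path from the root to $b$. At a leaf $i$, put $y_i=G_i+\zeta_i$ with independent standard normal $\zeta_i$, and let $x_i=\operatorname{sgn}y_i$.

Each $y_i$ has variance 3. Two distinct leaves whose last common ancestor has depth $k$ have covariance

$$V_k=\frac{2k}L+\frac\tau L\,\mathbf 1\{k\text{ odd}\}.\tag{3}$$

For such leaves $\mathbb Ex_ix_j=f_k:=(2/\pi)\arcsin(V_k/3)$. Also $\mathbb EA_L=1$ and $\mathbb EA_k=(f_k+\mathbb EA_{k+1})/2$, so

$$\mathbb E(A_{k+1}-A_k)=(\mathbb EA_{k+1}-f_k)/2 .$$

Changing $\tau$ from $-1$ to $1$ leaves $f_k$ unchanged for even $k$ and raises it by at least $4/(3\pi L)$ for odd $k$. For even $k$, it thus raises $\mathbb EA_{k+1}$ by at least $2/(3\pi L)$. Summing over the $L/2$ even depths, it raises $\mathbb EQ$ by at least $1/(6\pi)$.

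Let the copies be independent, with $\mathbb P(\tau=1)=\rho$. We compare $\rho=1/2$ with $\rho=1/2+\delta$, where $\delta\le1/4$. For the whole layout, the means of $Q$ differ by at least $\delta/(6\pi)$, and $\operatorname{Var}Q\le1/J$. We let each label reveal $y_i$, which can only increase total variation.

**Step 3 (one label carries little information).** Consider one copy, a set $S$ of at most $L$ revealed leaves, and a new leaf $i$. Let $\Sigma^\tau$ be the covariance matrix of $y_S$ under type $\tau$. For a nonroot node $b$, let $n_b$ be the number of leaves of $S$ below $b$. Let $\Sigma_b^\tau$ be the covariance matrix of $y_s-G_{\operatorname{par}(b)}$ over those leaves, where $\operatorname{par}(b)$ is the parent of $b$. Define

$$\Gamma_b^\tau=\mathbf 1^\top(\Sigma_b^\tau)^{-1}\mathbf 1,\qquad j_b^\tau=\mathbf 1_b^\top(\Sigma^\tau)^{-1}y_S .$$

Both are zero if $n_b=0$. Otherwise $1/3\le\Gamma_b^\tau\le n_b$, because $\Sigma_b^\tau\succeq I$ and its diagonal entries are at most 3. Also $\Gamma_b^\tau\le3\Gamma_b^{-\tau}$, because $\Sigma_b^{-\tau}\preceq3\Sigma_b^\tau$.

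Call the history **$\tau$-regular** if $(j_b^\tau)^2\le40\,\Gamma_b^\tau\log L$ for all $b$. Let $\mathcal N(\mu_\tau,v_\tau)$ be the law of $y_i$ given $y_S$ under type $\tau$.

**Lemma A.2.** *If the history is $\tau$-regular for at least one $\tau$, then*
$$(\mu_1-\mu_{-1})^2+(v_1-v_{-1})^2\lesssim(\log L)^3/L .$$

*Proof.* Define $w$ on $S\cup\{i\}$ by $w^\top y=y_i-\mu_{-\tau}$, and put $I_b=\mathbf 1_b^\top w$. Under type $-\tau$, the variable $w^\top y$ is uncorrelated with $y_S$. Moreover,

$$\mu_\tau-\mu_{-\tau}=\mathbb E_\tau[w^\top y\mid y_S]=\operatorname{Cov}_\tau(w^\top y,y_S)(\Sigma^\tau)^{-1}y_S,$$

and $v_\tau\le\operatorname{Var}_\tau(w^\top y)$. Subtracting the covariances under type $-\tau$ and using (3) gives

$$\mu_\tau-\mu_{-\tau}=\frac{2\tau}L\sum_{b\text{ of odd depth}}\big(I_{b0}\,j^\tau_{b1}+I_{b1}\,j^\tau_{b0}\big),\qquad v_\tau-v_{-\tau}\le\frac4L\sum_b|I_{b0}I_{b1}| .\tag{4}$$

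For the rest of the proof, $\sigma_b^2$, $\Gamma_b$, and covariances refer to type $-\tau$. Put $\phi(b)=\operatorname{Cov}(G_b,w^\top y)$. Then $\phi$ vanishes at the root, and

$$\phi(b)-\phi(\operatorname{par}(b))=\sigma_b^2I_b,\qquad I_b=I_{b0}+I_{b1},\qquad I_i=1,\qquad I_s=-\phi(s)\quad(s\in S).$$

The last identity restates $\operatorname{Cov}(y_s,w^\top y)=0$. At all other leaves $I$ is zero.

These are Kirchhoff's laws on the tree, with resistance $\sigma_b^2$ between $b$ and its parent. A unit current enters at $i$. The root is grounded, and each $s\in S$ is joined to ground by a unit resistor. The maximum principle gives $0\le\phi\le\phi(i)$. Conservation of current gives $\sum_{s\in S}\phi(s)\le1$ and $|I_b|\le1$, so $\phi(i)\le2$. Finally, for every $u>0$, the tree edges leaving $\{\phi>u\}$ carry total current at most one.

Suppose $i$ is not below $b$. The conditions $\operatorname{Cov}(y_s,w^\top y)=0$ for $s\in S$ below $b$ say that the restriction of $w$ to those leaves is $-\phi(\operatorname{par}(b))\Sigma_b^{-1}\mathbf 1$. Hence

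$$|I_b|=\sum_{s\in S\text{ below }b}\phi(s)=\Gamma_b\,\phi(\operatorname{par}(b)).\tag{5}$$

Give each internal node $b$ a primary child $b'$ and a secondary child $b''$. If $i$ is below $b$, the primary child is the one containing $i$. Otherwise choose them so that $n_{b'}\ge n_{b''}$. A leaf of $S$ lies below at most $\lambda=1+\log_2L$ secondary nodes. One occurs where it leaves the path to $i$, and each later one at least halves the count $n_b$. By (5) and $\Gamma_b\le n_b$,

$$\sum_b|I_{b''}|\le\lambda,\qquad\sum_b\Gamma_{b''}\le\lambda L.\tag{6}$$

Thus (4) gives $v_\tau-v_{-\tau}\le4\lambda/L$. This bound did not use regularity, so it holds for both signs of $\tau$.

For the means, regularity and (4) give

$$|\mu_\tau-\mu_{-\tau}|\lesssim\frac{\sqrt{\log L}}L\sum_b\Big(|I_{b''}|\sqrt{\Gamma_{b'}}+|I_{b'}|\sqrt{\Gamma_{b''}}\Big).$$

By (6), the first terms sum to at most $\lambda\sqrt L$. For the second terms, put $\epsilon=3/L$. The Cauchy–Schwarz inequality gives

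$$\Big(\sum_b|I_{b'}|\sqrt{\Gamma_{b''}}\Big)^2\le\sum_b\frac{I_{b'}^2}{\phi(b)+\epsilon}\ \cdot\ \sum_b\Gamma_{b''}\big(\phi(b)+\epsilon\big).$$

The last factor is at most $4\lambda$ by (5) and (6). For the other factor, $1/L\le\sigma_{b'}^2\le3/L$ implies

$$|I_{b'}|\le L|\phi(b')-\phi(b)|,\qquad|\phi(b')-\phi(b)|\le\epsilon.$$

Let $\mathcal I_b$ be the interval between $\phi(b)$ and $\phi(b')$. On this interval $u+\epsilon\le2(\phi(b)+\epsilon)$. The bound on the current leaving each set $\{\phi>u\}$ now gives

$$\sum_b\frac{I_{b'}^2}{\phi(b)+\epsilon}\le2L\sum_b|I_{b'}|\int_{\mathcal I_b}\frac{du}{u+\epsilon}\le2L\int_0^2\frac{du}{u+\epsilon}\lesssim L\log L .$$

Therefore $|\mu_\tau-\mu_{-\tau}|\lesssim(\log L)^{3/2}/\sqrt L$. □

**Step 4 (histories are usually regular).** Condition on all types, and consider a copy of type $\tau$. The process $j_b^\tau=\mathbb E[g_b\mid\text{history}]/\sigma_b^2$ is a martingale with conditionally Gaussian increments, also under adaptive sampling. Its accumulated conditional variance is $\mathcal V_b=\mathbf 1_b^\top(\Sigma^\tau)^{-1}\mathbf 1_b$. Deleting the variables $g$ outside the subtree of $b$ shows that $\Sigma^\tau\succeq\operatorname{diag}(\Sigma_b^\tau,I)$, so $\mathcal V_b\le\Gamma_b^\tau$.

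Averaging $\exp(\theta j_b^\tau-\theta^2\mathcal V_b/2)$ over $\theta\sim\mathcal N(0,1)$ gives the nonnegative martingale

$$(1+\mathcal V_b)^{-1/2}\exp\Big(\frac{(j_b^\tau)^2}{2(1+\mathcal V_b)}\Big).$$

It equals one until a leaf below $b$ is revealed. Given the history when that leaf is selected, it later exceeds $L^4$ with probability at most $L^{-4}$, by Ville's inequality. While it is at most $L^4$ and $1\le n_b\le L$, we have $1+\mathcal V_b\le\min\{4\Gamma_b^\tau,1+L\}$, and so $(j_b^\tau)^2\le40\Gamma_b^\tau\log L$.

The first $L$ labels in a copy lie below at most $L^2$ nonroot nodes. The probability that the copy ceases to be regular for its true type during these labels is therefore at most $L^{-2}$ times the probability that it receives any label.

**Step 5 (summing over copies).** Let $\rho\in[1/2,3/4]$. Up to factors free of $\rho$, the likelihood of the transcript is $\prod_a(\rho f_{a,1}+(1-\rho)f_{a,-1})$. Here $f_{a,\tau}$ is the type-$\tau$ density of the values revealed in copy $a$. The score is

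$$\sum_a\frac{\hat\rho_a-\rho}{\rho(1-\rho)},$$

where $\hat\rho_a$ is the posterior probability that copy $a$ has type 1. Each $\hat\rho_a$ is a martingale, and each label moves only one of them. The Fisher information is thus at most a constant times the expected sum of their squared increments.

Let $f_+$ and $f_-$ be the predictive densities of the next label under the two types. The conditional second moment of the increment is

$$\hat\rho_a^2(1-\hat\rho_a)^2\int\frac{(f_+-f_-)^2}{\hat\rho_af_++(1-\hat\rho_a)f_-}\ \le\ \frac14\int\frac{(f_+-f_-)^2}{f_++f_-}\ \le\ \frac12\int\big(\sqrt{f_+}-\sqrt{f_-}\big)^2 .$$

Call a copy exhausted from the first time it has $L$ labels or its history is regular for neither type. The predictive variances lie in $[1,3]$. By Lemma A.2, a label in a copy that is not exhausted therefore contributes $\lesssim(\log L)^3/L$.

After exhaustion, all remaining squared increments of a copy have conditional expected sum at most one, since $\hat\rho_a\in[0,1]$. By Step 4, the expected number of exhausted copies is at most $20n(L^{-1}+L^{-2})$. The Fisher information is consequently $\mathcal F(\rho)\lesssim n(\log L)^3/L$.

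The total variation between $\rho=1/2$ and $\rho=1/2+\delta$ is at most $\frac12\int\sqrt{\mathcal F(\rho)}\,d\rho$. It is below $1/2$ for

$$\delta=c\min\Big\{1,\sqrt{\frac L{n(\log L)^3}}\Big\}.$$

For large $d$ we have $\delta^2\gtrsim d^{-3/4}$ and $1/J\lesssim d^{-7/8}$, so Lemma A.1 applies. Since $L\asymp\log d$, part (b) follows. □

### A.8 Lower Bound in Part (c)

It suffices to treat $k=3$. We first show that three-way layouts can represent sparse linear systems.

**Lemma A.3.** *Let the rows of $A$ be $N_1$ linear forms in variables $\xi_v$. Suppose each form is a sum of at most three terms $\pm\xi_v$, with repetition allowed, and each variable occurs in between one and six terms. There is a three-way layout $X_0$ with at most $38N_1$ units, the first $N_1$ of which correspond to the forms, such that:*

*(i) $(A\xi,0)$ lies in the column space of $X_0$ for every $\xi$;*

*(ii) every $\psi$ with $A^\top\psi=0$ extends to $\bar\psi$ with $X_0^\top\bar\psi=0$ and $\|\bar\psi\|\lesssim\|\psi\|$.*

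*Proof.* Factor $f\in\{1,2,3\}$ has a ground level $0_f$ and levels $(v,f,+)$ and $(v,f,-)$ for each variable $v$. There are three kinds of units.

- A form unit has level $(v,f,\pm)$ if the $f$-th term of its form is $\pm\xi_v$, and level $0_f$ if there is no $f$-th term.
- For each $v$ and each ordered pair $f\ne g$, a link unit has levels $(v,f,+)$, $(v,g,-)$, and the ground level of the third factor. There are at most $18N_1$ link units.
- There are $19N_1$ units with all three ground levels.

For (i), assign the effect $\pm\xi_v$ to $(v,f,\pm)$ and zero to the ground levels.

For (ii), we must make the entries of $\bar\psi$ sum to zero in every level. The six link units of $v$ form a six-cycle on its six levels, alternating between $+$ and $-$. Weights on this cycle can produce any level sums whose totals over the $+$ and $-$ levels agree, and the weights can be chosen with comparable norm. The level sums of $\psi$ have this property because $(A^\top\psi)_v=0$. Choose link weights that cancel them. Each variable occurs in at most six terms, so these weights have total norm $\lesssim\|\psi\|$.

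Every unit has one level of each factor. All three ground levels therefore now have the same sum $s$, the total of the entries assigned so far. Put $-s/(19N_1)$ on each unit of the third kind. By the Cauchy–Schwarz inequality, this at most doubles the squared norm. □

**Step 1 (the layout).** Let $K=4^m$, and let $H$ be the orthogonal Walsh–Hadamard matrix of order $K$, with entries $\pm K^{-1/2}$. The fast Walsh–Hadamard transform gives $H=F_{3m}\cdots F_1$. Here $F_l=I/2$ when $3$ divides $l$. Every other $F_l$ is $\sqrt2$ times an orthogonal matrix, with exactly two nonzero entries, each $\pm1$, in every row and column.

Introduce variables $\xi_0,\dots,\xi_{3m}\in\mathbb R^K$. As forms, take the coordinates of $\xi_l-F_l\xi_{l-1}$, multiplied by two when $3$ divides $l$.

Next, make each of the $2K$ coordinates of $(\xi_0,\xi_{3m})$ the root of a complete binary tree of new variables. Each tree has $R$ leaves, where $R$ is a power of two in $[m,2m)$. Add the form $2\xi_{\rm child}-\xi_{\rm parent}$ for each tree edge and the signal form $\xi_{\rm leaf}$ for each leaf.

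Lemma A.3 gives a layout with $2KR\le N_0\lesssim Km$. Choose the largest $m$ with $N_0\le d-1$. Then $K\asymp d/\log d$.

For $v=(u,w)\in\mathbb R^{2K}$, let $x(v)$ equal $v_i$ on the signal units of tree $i$ and zero on all other units. Write $Q(v)=Q(x(v))$ and $z=w-Hu$. We claim that

$$Q(v)=z^\top Gz\quad\text{for a matrix }G\succeq(c/K)I.\tag{7}$$

Set $\xi_0=Ru$ and solve for the other variables so that all nonsignal forms vanish. By Lemma A.3(i), $x(u,Hu)$ lies in the column space. Thus $Q(v)$ is a quadratic form in $z$.

For the lower bound on $G$, use the identities

$$\xi_{\rm root}=\sum_{\rm leaves}\xi_{\rm leaf}-\frac12\sum_{\rm edges}(2\xi_{\rm child}-\xi_{\rm parent}),$$

$$z^\top(\xi_{3m}-H\xi_0)=\sum_lz^\top F_{3m}\cdots F_{l+1}(\xi_l-F_l\xi_{l-1}).$$

Each product $F_{3m}\cdots F_{l+1}$ has norm at most one. Weight the $2K$ tree identities by the entries of $(-H^\top z,z)$, add them, and subtract the second identity. The left sides cancel. The coefficients of the forms give a vector $\psi$ with $A^\top\psi=0$ and $\|\psi\|^2\lesssim(R+m)\|z\|^2$.

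Its extension $\bar\psi$ lies in the residual space, and $x(v)^\top\bar\psi=R(w^\top z-u^\top H^\top z)=R\|z\|^2$. Therefore

$$\|M_0x(v)\|^2\ge\frac{(x(v)^\top\bar\psi)^2}{\|\bar\psi\|^2}\gtrsim R\|z\|^2 .$$

Dividing by $N_0\lesssim KR$ proves (7).

**Step 2 (the errors).** For $\theta\in\{0,\delta\}$ with $\delta\le1/2$, let

$$y\sim\mathcal N(0,I+\theta S),\qquad S=\begin{pmatrix}0&H^\top\\H&0\end{pmatrix}.$$

Given $y$, let the $v_i$ be independent signs with means $s_i=\sin y_i$. Standard normal variables with correlation $\varrho$ satisfy $\mathbb E\sin y_i\sin y_j=e^{-1}\sinh\varrho$. Hence $\mathbb Evv^\top=I+\theta'S$, with $\theta'=e^{-1}\sqrt K\sinh(\theta/\sqrt K)\ge\theta/e$. It follows that $\mathbb Ezz^\top=2(1-\theta')I$. By (7), the two means of $Q$ differ by $\gtrsim\delta$.

Write $Q(v)=v^\top Bv$. Since $\|x(v)\|^2=R\|v\|^2$, we have $0\preceq B\preceq I/(2K)$. The off-diagonal part $B^\circ$ therefore has norm at most $1/(2K)$, and

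$$\operatorname{Var}(Q\mid y)\le4\|B^\circ s\|^2+2\sum_{i,j}(B^\circ_{ij})^2\le3/K.$$

The conditional mean $\operatorname{tr}B+s^\top B^\circ s$ has a gradient in $y$ of squared norm at most $2/K$. The Gaussian Poincaré inequality bounds its variance by $3/K$. Thus $\operatorname{Var}Q\le6/K$.

**Step 3 (indistinguishability).** This step follows the Gaussian argument of Aaronson and Ambainis (2018). Let a label on a signal unit of tree $i$ reveal $y_i$, and put $q=20n$. Work under $\theta=\delta$.

While coordinate $i$ is unrevealed, its conditional mean is a martingale with conditionally Gaussian increments. Its accumulated conditional variance equals the reduction in the conditional variance of $y_i$. The covariance matrix of the revealed coordinates is at least $I/2$, and their covariances with $y_i$ are at most $\delta/\sqrt K$ in absolute value. The reduction is therefore at most $\epsilon=2\delta^2q/K$, which is below $1/2$ for large $d$.

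Stop each of these $2K$ martingales just before its coordinate is revealed. Each is sub-Gaussian with variance proxy $\epsilon$. At any step, their largest square thus has expectation $\lesssim\epsilon\log K$.

The next answer has conditional law $\mathcal N(\mu,\nu)$ with $1-\epsilon\le\nu\le1$ and $\mathbb E\mu^2\lesssim\epsilon\log K$. Under $\theta=0$ its law is $\mathcal N(0,1)$. By the chain rule, the divergence between the transcripts is

$$\sum_{t\le q}\tfrac12\,\mathbb E\big(\mu_t^2+\nu_t-1-\log\nu_t\big)\ \lesssim\ q\,\epsilon\log K\ \lesssim\ \frac{\delta^2n^2\log K}K .$$

Take $\delta=c\min\{1,\sqrt{K/\log K}/n\}$. Pinsker's inequality bounds the total variation by $1/2$. Since $n\le d^{3/4}$, we have $K\delta^2\to\infty$ uniformly as $d\to\infty$, so Lemma A.1 applies. Finally, $\sqrt{K/\log K}\asymp\sqrt d/\log d$. This proves part (c) and completes the proof of Theorem 1. □
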